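\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{\it Theorem}[section]
\newtheorem{proposition}{\it Proposition}[section]
\newtheorem{lemma}{\it Lemma}[section]
\newtheorem{corollary}{\it Corollary}[section]
\newtheorem{remark}{\it Remark}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Nonlinear choreographies in the discrete calculus of variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a periodic solution of an analytic lagrangian system, nondegenerate up to symmetries, survives in the discrete Euler-Lagrange equations for every consistent scale derivative and every small time delay $\eps$. The discrete solutions are exact and analytic, keep the choreographic symmetry, and converge with the order of the scheme. They exist for all nearby periods outside a set of measure at most $\exp(-\eps^{-a})$. We impose no root condition on the scheme and no integrability or stability condition on the orbit. The result also holds for all consistent symmetric multistep methods for Newton's equations. We show that in general the exceptional periods are dense, and we obtain a discrete figure eight in the newtonian three-body problem.
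\end{abstract}

\maketitle

\section{Introduction}

In the discrete calculus of variations, which goes back to Cresson \cite{Cre} and was developed by Ryckelynck and Smoch \cite{RS1,RS2,RS3,RS4}, time remains continuous while the velocity gives way to a scale derivative. This operator and its transpose are
\begin{equation}
\Box_{\pm\eps}\x(t)=\frac1\eps\sum_{j=-N}^N\gamma_j\,\x(t\pm j\eps),\qquad\gamma_j\in\mathbb{C}.
\label{box}
\end{equation}
A lagrangian $\cL(\x,\bv)$ thus has classical Euler-Lagrange equations (C.E.L.) and discrete ones (D.E.L.), namely
\begin{equation}
-\frac{d}{dt}\cL_{\bv}(\x,\dot\x)+\cL_{\x}(\x,\dot\x)=0
\quad\mbox{and}\quad
\Box_{-\eps}\cL_{\bv}(\x,\Box_\eps\x)+\cL_{\x}(\x,\Box_\eps\x)=0.
\label{EL}
\end{equation}
We work on the whole real line. In the papers just quoted, (\ref{box}) is truncated near the ends of an interval $[t_0,t_f]$, which does not affect D.E.L. on $[t_0+2N\eps,t_f-2N\eps]$.

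Do the periodic motions of the first system, and especially the choreographies, exist in the second one? For quadratic lagrangians, discrete choreographies are constructed in \cite{RS3} under the assumption that the roots of a transcendental eigenvalue problem are imaginary and commensurable. For the $n$-body problem, the relative equilibria are treated in \cite{RS4}. Both constructions involve finitely many Fourier modes. A general orbit involves all of them, and the symbol of $\Box_\eps$ comes back arbitrarily close to $0$ at high frequencies. D.E.L. is then a functional equation with small divisors.

Our main result, Theorem \ref{main}, answers the question for every analytic lagrangian with an invertible Legendre map, every consistent operator (\ref{box}) and every nondegenerate orbit. If the orbit has period $T$, then for \emph{each} small $\eps$, D.E.L. has exact periodic solutions near it, with the same symmetry. Their periods fill a fixed neighbourhood of $T$ up to an exponentially small set. Theorem \ref{gaps} shows that an exceptional set cannot be avoided.

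A periodic solution to D.E.L. is an invariant closed curve of a multistep recurrence. Such curves are known near hyperbolic cycles, for one-step and strongly stable methods \cite{Doan,Beyn,EN}. Neither assumption holds here: the cycles of a conservative system come in families, and the characteristic roots of D.E.L. are invariant under $\zeta\mapsto1/\zeta$. The numerical KAM theorems of Shang \cite{Sh} and of Shang and Xu \cite{SX} concern one-step symplectic methods and integrable or nearly integrable systems. De la Llave \cite{Ll} treats variational recurrences of long range when the nearest-neighbour interaction dominates. For symmetric multistep methods, the results of \cite{CS,HL} hold on long but finite intervals of time and under root conditions. In this paper the parasitic roots may lie anywhere, and may be multiple on the unit circle.

The proof follows the method of Craig and Wayne \cite{CW} and Bourgain \cite{B1,B2}. From \cite{B2} we take the matrix form of Cartan's estimate and the use of approximations of controlled algebraic degree. The elimination of the frequency is modelled on Bourgain and Goldstein \cite{BG}, and the counterterm on Moser \cite{Mo}. The specific difficulty is that the limit $\eps\to0$ is singular. The parasitic modes obey variational equations of their own, whose coefficients are not close to constants and about which nothing is assumed. We start the induction by giving the time shift a small imaginary part, which removes all these resonances at once.

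The paper is arranged as follows. Section 2 puts the equations of motion into a common first order form. Section 3 deals with the linearized equations. In Section 4 we solve the nonlinear equations up to a counterterm of finite rank and prove convergence. Section 5 contains the results on periodic and choreographic solutions. Finally, Section 6 gives two examples, one of which is the figure eight.

\section{Equations of motion for analytic lagrangians}

Let $\x\in\mathbb{R}^m$, so that $m=nd$ for $n$ particles in $\mathbb{R}^d$. We assume that $\cL$ is real analytic on an open subset of $\mathbb{R}^{2m}$ and that the Legendre map $(\x,\bv)\mapsto\z=(\x,\y)$, $\y=\cL_{\bv}$, is a diffeomorphism onto its image. If $H$ is the hamiltonian, C.E.L. reads
\[
\dot\z=f(\z):=\JJ\nabla H(\z),\qquad\JJ=\begin{pmatrix}0&I_m\\-I_m&0\end{pmatrix}.
\]
Analytic functions are extended holomorphically when their arguments are complex. The operator (\ref{box}) is \emph{consistent of order} $p\geq1$ if
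\begin{equation}
\gamma(\theta):=\sum_j\gamma_je^{ij\theta}=i\theta+O(\theta^{p+1}).
\label{cons}
\end{equation}
For $p=1$ these are the conditions $\Box_\eps1=0$ and $\Box_\eps t=1$ of \cite{RS3}.

When $\cL=\frac12|\bv|^2+U(\x)$, we also consider the symmetric multistep methods
\begin{equation}
\sum_j\alpha_j\x(t+j\eps)=\eps^2\sum_j\beta_j\nabla U(\x(t+j\eps)),\qquad\alpha_{-j}=\alpha_j,\quad\beta_{-j}=\beta_j,
\label{multi}
\end{equation}
such as those of \cite{QT}. The sums are finite. With the notation of (\ref{cons}), consistency of order $p$ means that $\beta(0)=1$ and $\alpha(\theta)=-\theta^2\beta(\theta)+O(\theta^{p+2})$. By a \emph{scheme} we mean either D.E.L. or (\ref{multi}), consistent of order $p$.

We look for solutions of period $\tilde T$ of the shape $\tilde\x(t)=\x(2\pi t/\tilde T)$, where $\x$ is a loop, that is, a $2\pi$-periodic function. The delay $\eps$ becomes the shift
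\[
\omega=2\pi\eps/\tilde T.
\]
For a function $\rho(\theta)$, we denote by $\rho_\omega$ the operator which multiplies the $k$-th Fourier coefficient by $\rho(k\omega)$.

\begin{proposition}\label{form}
To each scheme correspond diagonal matrices $\rho(\theta),\sigma(\theta)$ of trigonometric polynomials such that
\begin{equation}
\sigma(0)=I_{2m},\qquad\sigma(\theta)^{-1}\rho(\theta)=i\theta I_{2m}+O(\theta^{p+1}),
\label{rs}
\end{equation}
with the following property. If $\sigma(k\omega)$ is invertible for all $k\in\mathbb{Z}$, and if a loop $\z=(\x,\y)$ satisfies
\begin{equation}
\rho_\omega\z=\eps\sigma_\omega f(\z),
\label{first}
\end{equation}
then $\tilde\x$ is a solution to the scheme.
\end{proposition}

\begin{proof}
For D.E.L., we take $\rho=\diag(\gamma(\theta)I_m,-\gamma(-\theta)I_m)$ and $\sigma=I_{2m}$. In the original time, (\ref{first}) states that $\Box_\eps\x=H_{\y}$ and $\Box_{-\eps}\y=H_{\x}$. The first equation gives $\y=\cL_{\bv}(\x,\Box_\eps\x)$. The second one is then D.E.L., because $H_{\x}=-\cL_{\x}$.

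For (\ref{multi}), we choose any $\gamma$ with real coefficients satisfying (\ref{cons}), write $\gamma=(e^{i\theta}-1)\tilde\gamma$, and set
\[
\rho=\diag\Big(\gamma I_m,\frac{\alpha}{e^{i\theta}-1}I_m\Big),\qquad\sigma=\diag(I_m,\beta\tilde\gamma I_m).
\]
Then (\ref{rs}) holds. Eliminating $\y$ from (\ref{first}) gives $\tilde\gamma_\omega(\alpha_\omega\x-\eps^2\beta_\omega\nabla U(\x))=0$, and $\tilde\gamma_\omega$ is injective.
\end{proof}

The condition on $\sigma(k\omega)$ excludes only countably many $\omega$. Sections 3 and 4 use no property of the trigonometric polynomials $\rho,\sigma$ other than (\ref{rs}).

\section{Solutions of the linearized equations}

\subsection{Preliminaries on matrices with exponential decay}

By (\ref{rs}), $\det\rho$ is not identically zero. Let $Z_0$ be the set of its real zeros, and let $\mu\geq1$ be the largest order of a real pole of $\rho^{-1}$. A small parameter $\eta>0$ gives the size of $\eps$ and $\omega$. We set
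\[
\kappa=\frac1{8\mu},\qquad h=\eta^{4\kappa},\qquad L_*=\exp(\eta^{-\kappa/4}).
\]
The letters $c,C$ denote positive constants which depend neither on $\eta$ nor on the scales introduced below. All statements are for $\eta$ small enough.

Let $A=(A_{kl})$ be a matrix of $2m\times2m$ blocks indexed by a subset of $\mathbb{Z}$. We denote by $A_\Lambda$ its restriction to $\Lambda\times\Lambda$. For $r\geq0$, let $\|A\|_r$ be the supremum of the $\ell^1$ norms of the scalar columns of $(e^{r|k-l|}A_{kl})$. We define $\|A\|_r^*$ in the same way with the weight $\exp(r|k-l|+|k-l|^{1-\kappa})$. Both norms are submultiplicative. For a loop we set $\|\z\|_r=\sum_k|\hat\z_k|_1e^{r|k|}$, so that $\|A\z\|_r\leq\|A\|_r\|\z\|_r$. A matrix-valued loop $V$ is identified with the matrix $(\hat V_{k-l})$.

The number $r$ being given, we attach to each interval $I\subset\mathbb{Z}$, of cardinality $|I|$, the norm
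\[
\|A\|_I=\|A\|_{r+\frac12|I|^{-\kappa}}.
\]
If $A$ is indexed by a subset of $I$, then $\|A\|_r\leq\|A\|_I\leq\|A\|_r^*$. We say that an interval $J$ is \emph{good} for $A$ if $\|A_J^{-1}\|_J\leq\exp(|J|^{1-2\kappa})$.

\begin{lemma}\label{paving}
Let $\Lambda\subset I$ and $\|A_\Lambda\|_r^*\leq C$. Suppose that each $l\in\Lambda$ lies in a good interval $J_l\subset\Lambda$ such that $\eta^{-1/2}\leq|J_l|\leq|I|/2$ and $\dist(l,\Lambda\setminus J_l)\geq|J_l|/6$. Then
\[
\|A_\Lambda^{-1}\|_I\leq2\max_l\exp(|J_l|^{1-2\kappa}).
\]
\end{lemma}

\begin{proof}
Let $A^\sharp$ be the matrix whose column $l$ is that of $A_{J_l}^{-1}$, extended by zero. Then $A_\Lambda A^\sharp=1+E$, where $E_{kl}=\sum_{k'\in J_l}A_{kk'}A^\sharp_{k'l}$ if $k\notin J_l$, and $E_{kl}=0$ otherwise. In each term, $|k-k'|$ or $|k'-l|$ is at least $|J_l|/12$. In the first case we compare the weight of $\|\cdot\|_I$ with that of $\|A_\Lambda\|_r^*$, and in the second case with that of $\|A_{J_l}^{-1}\|_{J_l}$. We gain respectively the factors
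\[
\exp\big(-\tfrac12(|J_l|/12)^{1-\kappa}\big)\quad\mbox{and}\quad\exp\big(-\tfrac1{24}(1-2^{-\kappa})|J_l|^{1-\kappa}\big).
\]
Hence $\|E\|_I\leq C\max_l\exp(|J_l|^{1-2\kappa}-c|J_l|^{1-\kappa})\leq\frac12$, and $A_\Lambda^{-1}=A^\sharp(1+E)^{-1}$.
\end{proof}

The next lemma is a weighted form of the Cartan estimate of \cite{B2}.

\begin{lemma}\label{cartan}
Let $A(w)$ be indexed by $I$ and holomorphic for $|w-w_0|<8R$. Let $\Lambda\subset I$ with $|I\setminus\Lambda|\leq\nu$, where $\nu\geq1$, and let $B\geq2$. Suppose that $\|A\|_I\leq B$ and $\|A_\Lambda^{-1}\|_I\leq B$ on this disc, and that $\|A(w_1)^{-1}\|_I\leq B$ for some $w_1$ with $|w_1-w_0|\leq R$. Then there is a set $Z$ of at most $M=C\nu\log B$ zeros of $\det A$ such that
\[
\|A(w)^{-1}\|_I\leq\Big(2+\frac R{\dist(w,Z)}\Big)^M\qquad\mbox{for }|w-w_0|\leq R.
\]
\end{lemma}

\begin{proof}
We may assume that $\Lambda\neq I$. The Schur complement $\Sigma$ of $A_\Lambda$ has at most $2m\nu$ scalar rows, and $\|\Sigma\|_I\leq2B^3$. Let $\varphi=\det\Sigma$. A determinant is bounded by the product of the $\ell^1$ norms of its columns, and $\Sigma^{-1}$ is a block of $A^{-1}$. Therefore $|\varphi|\leq B^{C\nu}$ and $|\varphi(w_1)|\geq B^{-C\nu}$. We apply Cramer's rule to the two matrices $(e^{\pm r'(k-l)}\Sigma_{kl})$, where $r'=r+\frac12|I|^{-\kappa}$. Both have determinant $\varphi$, so $\|\Sigma^{-1}\|_I\leq B^{C\nu}/|\varphi|$. By block inversion,
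\begin{equation}
\|A^{-1}\|_I\leq B^{C\nu}/|\varphi|.
\label{cramer}
\end{equation}
Let $Z$ consist of the zeros of $\varphi$ in $|w-w_1|\leq4R$. By Jensen's formula there are at most $C\nu\log B$ of them, counted with multiplicity. We write $\varphi=\varphi_1\prod_{w'\in Z}(w-w')/R$, repeating multiple zeros. The maximum principle on $|w-w_1|\leq6R$ gives $|\varphi_1|\leq B^{C\nu}$, and we also have $|\varphi_1(w_1)|\geq B^{-C\nu}$. Harnack's inequality for $\log(B^{C\nu}/|\varphi_1|)$ now gives $|\varphi_1|\geq B^{-C\nu}$ for $|w-w_1|\leq2R$, with a larger $C$. We conclude by (\ref{cramer}).
\end{proof}

\subsection{The transcendental eigenvalue problem with periodic coefficients}

Let $\eta/2\leq\omega\leq2\eta$. We call a matrix-valued loop $V$ \emph{admissible} if $\|V\|_r^*\leq\eta^{3/4}$. For such a $V$ and $\theta\in\mathbb{C}$, we set
\[
\cP(\theta)_{kl}=\rho(\theta+k\omega)\delta_{kl}-\sigma(\theta+k\omega)\hat V_{k-l}.
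\]
When $V$ is constant, this matrix is block diagonal, and we recover a first order form of the eigenvalue problem of \cite{RS3}. In general we have $\cP_{I+k}(\theta)=\cP_I(\theta+k\omega)$, and $\|\cP(\theta)\|_r^*\leq C$ for $|\im\theta|\leq1$.

In a strip $|\im\theta|\leq c$, the norm of $\rho(\theta)^{-1}$ is at most $C\dist(\theta,Z_0)^{-\mu}$. Since $h^\mu=\eta^{1/2}$, a Neumann series shows that
\begin{equation}
\begin{gathered}
\|\cP_\Lambda(\theta)^{-1}\|_r^*\leq1/\eta\quad\mbox{if, for all }k\in\Lambda,\\
|\im(\theta+k\omega)|\leq c\quad\mbox{and}\quad\dist(\theta+k\omega,Z_0)\geq h.
\end{gathered}
\label{neumann}
\end{equation}
This remains true for complex $\omega$. Taking $\theta=ih$, we see that $\det\cP_I$ is a nonzero trigonometric polynomial. Its zero set $Z_I\subset\mathbb{C}$ thus has at most $C|I|$ points modulo $2\pi$. Moreover, counting the visits of a rotation to finitely many arcs gives, for every interval $J$,
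\begin{equation}
\#\{k\in J:\dist(\theta+k\omega,Z_0)\leq65h\}\leq Ch(|J|+1/\eta).
\label{count}
\end{equation}

\begin{lemma}\label{start}
If $V$ is admissible, $|J|\geq1/\eta$ and $|\im\theta|\leq\eta$, then
\[
\|\cP_J(\theta)^{-1}\|_J\leq\big(2+\dist(\theta,Z_J)^{-1}\big)^{\eta^{3\kappa}|J|}.
\]
\end{lemma}

\begin{proof}
We use Lemma \ref{cartan} with $w_0=\theta$, $R=2h$, $w_1=\theta+2ih$, $B=1/\eta$ and $\Lambda=\{k\in J:\dist(\theta+k\omega,Z_0)>65h\}$. Its assumptions follow from (\ref{neumann}). By (\ref{count}), $M\leq Ch|J|\log(1/\eta)\leq\eta^{3\kappa}|J|$.
\end{proof}

On long intervals the exponent becomes sublinear.

\begin{proposition}\label{green}
Suppose that $V$ is admissible and that
\begin{equation}
\dist(k\omega,2\pi\mathbb{Z})\geq L_*^{-1}k^{-2}\qquad\mbox{for all }k\geq1.
\label{dioph}
\end{equation}
If $L=|I|\geq L_*$ and $|\im\theta|\leq1/L$, then
\[
\|\cP_I(\theta)^{-1}\|_I\leq\big(2+\dist(\theta,Z_I)^{-1}\big)^{\sqrt L}.
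\]
\end{proposition}

\begin{proof}
We argue by induction on $L$. Let $\ell=\lceil1/\eta\rceil$ if $L<L_*^{20}$, and $\ell=\lceil L^{1/20}\rceil$ otherwise. In both cases $\ell\leq2L^{1/20}$. We claim that, if $\ell\leq|J|\leq6\ell$ and $|\im\theta'|\leq2/L$, then
\begin{equation}
\dist(\theta',Z_J)\geq L^{-6}\quad\Longrightarrow\quad J\mbox{ is good for }\cP(\theta').
\label{cell}
\end{equation}
In the first case, Lemma \ref{start} bounds $\log\|\cP_J(\theta')^{-1}\|_J$ by $C\eta^{3\kappa-\kappa/4}|J|$, and $|J|\leq C/\eta$. In the second case, the induction hypothesis bounds it by $7|J|^{1/2}\log L$. Both quantities are less than $|J|^{1-2\kappa}$, which proves (\ref{cell}).

We cut $I$ into consecutive intervals of cardinalities between $\ell$ and $2\ell$, which we call blocks. A \emph{cell} is a union of one, two or three consecutive blocks. If $\Lambda$ is a union of blocks and $l\in\Lambda$, let $J_l$ be the cell formed by the block of $l$ and those adjacent blocks which lie in $\Lambda$. These cells satisfy the geometric assumptions of Lemma \ref{paving}.

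Let $R=L^{-4}$. The sets $Z_J$ of all the cells contain at most $CL$ points modulo $2\pi$. So some $\theta_1\in\theta+[-R,R]$ is at distance at least $L^{-6}$ from all of them. By (\ref{cell}) and Lemma \ref{paving}, $\|\cP_I(\theta_1)^{-1}\|_I\leq e^{6\ell}$.

Let us call a cell $J$ resonant if $\dist(\theta,Z_J)\leq9R$. We write $J=J_0+k$ with $\min J_0=0$ and $k\in I$. Resonance means that $\theta+k\omega$ is within $9R$ of a point of $Z_{J_0}$. For a given $J_0$ and a given point modulo $2\pi$, at most one $k\in I$ has this property, by (\ref{dioph}) and the inequality $18R<L^{-3}$. Hence there are at most $C\ell^2$ resonant cells, and their union has at most $C\ell^3$ elements.

Let $\Lambda$ be the complement of this union in $I$. The cells contained in $\Lambda$ are not resonant, so (\ref{cell}) and Lemma \ref{paving} give $\|\cP_\Lambda(\theta')^{-1}\|_I\leq e^{6\ell}$ for $|\theta'-\theta|<8R$. Lemma \ref{cartan} applies with $M\leq C\ell^4\leq\sqrt L$.
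\end{proof}

\subsection{Elimination of the resonant shifts}

To use Proposition \ref{green} at $\theta=k\omega$, we must keep $k\omega$ away from zeros which themselves move with $\omega$. We use Schottky's theorem: a holomorphic function on a disc which omits the values $0$ and $3$, and has modulus at most $2$ at the center, is bounded by an absolute constant on the concentric disc of half the radius.

\begin{lemma}\label{elim}
Let $\Phi(\zeta,w)$ be a nonzero polynomial of degree at most $D$, and let $K$ be larger than some absolute constant. Consider the $\omega\in[0,1]$ such that $\Phi(\cdot,e^{i\omega})$ has a zero within $2K^{-2}$ of $e^{ik\omega}$ for some integer $k$ with $K/2\leq|k|\leq2K$. They form a set of measure at most $CD^2K^{-1/2}$.
\end{lemma}

\begin{proof}
We may suppose that $\Phi$ is squarefree. We delete the factors $\zeta$ and $\zeta-3$ and those which depend on $w$ only. This changes the set by finitely many points, and we may assume that $\Phi$ is still nonconstant. The leading coefficient and the discriminant with respect to $\zeta$, together with $\Phi(0,w)$ and $\Phi(3,w)$, are now nonzero polynomials in $w$. They have at most $CD^2$ zeros in all.

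We cut $[0,1]$ into at most $2K$ intervals of length at most $1/K$, and discard those on which $e^{i\omega}$ comes within $K^{-1/2}$ of one of these zeros. Their total length is at most $CD^2K^{-1/2}$. On a remaining interval, the roots of $\Phi(\cdot,e^{i\omega})$ form at most $D$ continuous branches. Suppose that a branch $\zeta(\omega)$ satisfies
\begin{equation}
|\zeta(\omega)-e^{ik\omega}|\leq2K^{-2}
\label{near}
\end{equation}
at a point $\omega_0$. It extends holomorphically to $|w-e^{i\omega_0}|<K^{-1/2}$, where it omits $0$ and $3$. By Schottky's theorem and Cauchy's inequality, $|\zeta'(\omega)|\leq CK^{1/2}$ on the interval. On the other hand, $|e^{ik\omega}-e^{ik\omega_0}|\geq K|\omega-\omega_0|/\pi$ there. So (\ref{near}) forces $|\omega-\omega_0|\leq CK^{-3}$. Summing over the branches, the integers $k$ and the intervals, we obtain an additional measure of at most $CD/K$.
\end{proof}

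\section{Convergence for the equations with a counterterm}

Let $\z_*$ be a loop solving $\dot\z=f(\z)$. Let $\Pi$ be a matrix with finitely many nonzero entries, acting on Fourier coefficients, such that
\begin{equation}
\dot\bu=f'(\z_*)\bu+\Pi\bu\quad\mbox{has no nonzero $2\pi$-periodic solution.}
\label{inj}
\end{equation}
We set $g(\z)=f(\z)+\Pi(\z-\z_*)$ and consider, in place of (\ref{first}), the equation
\begin{equation}
F(\z):=\rho_\omega\z-\eps\sigma_\omega g(\z)=0.
\label{mod}
\end{equation}
The shift $\omega$ varies in $\Omega=[(1-c_1)\eta,(1+c_1)\eta]$. We treat together the case $\eps=\eta$, where the delay is fixed, and the case $\eps=\omega$, where the period is fixed.

\begin{theorem}\label{newton}
There are $r_0,c_0,C>0$ such that the following holds for every small $c_1>0$ and every $\eta$ small enough in terms of $c_1$. For all $\omega\in\Omega$ outside a set of measure at most $\exp(-\eta^{-\kappa/5})$, equation (\ref{mod}) has exactly one solution in the ball $\|\z-\z_*\|_{r_0/2}\leq c_0$. This solution satisfies
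\begin{equation}
\|\z-\z_*\|_{r_0/2}\leq C(\eta^p+|\omega/\eps-1|).
\label{err}
\end{equation}
\end{theorem}

\begin{proof}
We choose $r_0\leq1$ such that $\|\z_*\|_{3r_0}<\infty$ and such that the Taylor coefficients of order $\nu$ of $\bu\mapsto f(\z_*(t)+\bu)$ have $\|\cdot\|_{2r_0}$ norm at most $C^{\nu+1}$. Then $g$ is holomorphic and bounded on a ball of fixed radius about $\z_*$, uniformly in the norms $\|\cdot\|_r$ with $0\leq r\leq2r_0$.

\medskip
\noindent\emph{Step 1. The low modes.} Let $G$ be the Fourier multiplier $(1+ik)^{-1}$, so that $\z_*=G(\z_*+g(\z_*))$. We first show that $1-G(1+g'(\z_*))$ has an inverse of finite norm $\|\cdot\|_{2r_0}$. Since $(1+ik)^{-1}$ tends to $0$, we can write $G(1+g'(\z_*))=A'+A''$, where $A'$ has finitely many nonzero entries and $\|A''\|_{2r_0}\leq\frac12$. The matrix $1-(1-A'')^{-1}A'$ differs from the identity in finitely many columns, and it is injective on $\ell^1$ by (\ref{inj}). It is block triangular, so its finite diagonal block is invertible, and the claim follows.

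Let $Q=\lfloor c/\eta\rfloor$ with $c$ small, and let $I_c=[-Q,Q]$. For complex $\omega$ with $|\omega-\eta|<8c_1\eta$, and for $k\in I_c$, (\ref{rs}) gives
\[
|\eps^{-1}\sigma(k\omega)^{-1}\rho(k\omega)-ik|\leq|k|\,|\omega/\eps-1|+C|k|^{p+1}\eta^p\leq|k|/2.
\]
Let $G_\omega$ be the multiplier equal to $(1+\eps^{-1}\sigma(k\omega)^{-1}\rho(k\omega))^{-1}$ on $I_c$ and to $0$ elsewhere. We obtain
\[
\|G_\omega-G\|_{2r_0}\leq Cc_1,\qquad\|(G_\omega-G)(\z_*+g(\z_*))\|_{2r_0}\leq C(\eta^p+|\omega/\eps-1|).
\]
By the contraction principle, applied after multiplication by the inverse found above, the equation $\z=G_\omega(\z+g(\z))$ has a solution $\z_c$ such that
\begin{equation}
\|\z_c-\z_*\|_{2r_0}\leq C(\eta^p+|\omega/\eps-1|)\leq Cc_1.
\label{galerkin}
\end{equation}
It is holomorphic in $\omega$, its modes lie in $I_c$, and the modes of $F(\z_c)$ in $I_c$ vanish. Hence $\|F(\z_c)\|_{r_0}\leq Ce^{-r_0Q}$ for $\omega\in\Omega$.

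If $\|W-g'(\z_*)\|_{2r_0}\leq Cc_1$, the matrix $1-G_\omega(1+W)$ has a bounded inverse. It is block triangular, so the same is true of its restriction to $I_c$. Multiplying this restriction by $\eps\sigma_\omega G_\omega^{-1}$, we find
\begin{equation}
\|(\rho_\omega-\eps\sigma_\omega W)_{I_c}^{-1}\|_{2r_0}\leq C/\eta.
\label{center}
\end{equation}

As a function of $w=e^{i\omega}$, $\z_c$ is holomorphic for $|w-e^{i\eta}|<6c_1\eta$. Let $\z_0$ be its Taylor polynomial of degree $Q$ at $e^{i\eta}$. Then $\|\z_0-\z_c\|_{2r_0}\leq C2^{-Q}$ for $|\omega-\eta|\leq2c_1\eta$. With $\lambda_0=r_0Q/8$, we have $\|F(\z_0)\|_{r_0}\leq e^{-\lambda_0}$ on $\Omega$.

\medskip
\noindent\emph{Step 2. A rational Newton sequence.} We set
\[
\lambda_j=(3/2)^j\lambda_0,\qquad\delta_j=\lambda_j^{-\kappa},\qquad r_{j+1}=r_j-\delta_j,\qquad I_j=[-\lambda_j^2,\lambda_j^2]\cap\mathbb{Z}.
\]
Note that $\sum\delta_j<r_0/4$. Let $f_j$ be the Taylor polynomial of degree $\lceil\lambda_j\rceil$ of $f$ in the variable $\z-\z_*$. Let $\eps_j$ be the Taylor polynomial of the same degree of $\eps$ in the variable $w-e^{i\eta}$. If $\|\z-\z_*\|_r\leq Cc_1$ and $r\leq2r_0$, then $f_j(\z)$, $f_j'(\z)$ and $\eps_j$ differ from $f(\z)$, $f'(\z)$ and $\eps$ by at most $e^{-3\lambda_j}$, provided $c_1$ is small. We denote by $F_j$ the map $F$ with $f_j,\eps_j$ in place of $f,\eps$, and by $P_j$ the projector onto the modes in $I_j$. We define
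\[
V_j=\eps_jf_j'(\z_j),\qquad A^j=F_j'(\z_j),\qquad\z_{j+1}=\z_j-(A^j_{I_j})^{-1}P_jF_j(\z_j).
\]
Apart from the finitely many entries due to $\Pi$, $A^j$ is the matrix $\cP(0)$ built on $V_j$.

These formulas are understood in the field $\mathbb{C}(w)$. If $\det A^j_{I_j}$ vanishes identically we put $\z_{j+1}=\z_j$; Step 4 shows that this never happens. Let $D_j$ bound the degrees of the numerators and of a common denominator of the Fourier coefficients of $\z_j$. We may take $D_0=Q$ and, by Cramer's rule,
\[
D_{j+1}\leq C\lambda_j^2(\lambda_j^2+\lambda_jD_j)\leq\lambda_j^5D_j.
\]
Since $j\leq C\log\lambda_j$, it follows that
\begin{equation}
\log D_j\leq C(\log\lambda_j)^2.
\label{degree}
\end{equation}

\medskip
\noindent\emph{Step 3. The excluded shifts.} We remove from $\Omega$ three sets.

(a) We remove the countably many zeros of the denominators in Step 2, and the $\omega$ which violate (\ref{dioph}). Their measure is at most $C/L_*$.

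(b) Let $K_*=\exp(\eta^{-\kappa})$. For $Q/4\leq|k|\leq K_*$, let $J$ be the interval of center $k$ and radius $\lfloor Q/8\rfloor$. We shall ensure that, with $r=r_0$,
\begin{equation}
\|(A^0_J)^{-1}\|_J\leq\tfrac12\exp(|J|^{1-2\kappa}).
\label{middle}
\end{equation}
Let $R=4h/|k|$. We cover $\Omega$ by at most $\eta/R$ intervals $[\omega_0-R,\omega_0+R]$ with $\omega_0\in\Omega$. The complex disc $|\omega-\omega_0|<8R$ lies in $|\omega-\eta|\leq2c_1\eta$. There $V_0$ is holomorphic and admissible, because $\|V_0\|^*_{r_0}\leq C\|V_0\|_{2r_0}\leq C\eta$. For $l\in J$ we have $|k|/2\leq|l|\leq2|k|$. So $|l\omega-l\omega_0|\leq64h$ on the disc, while $|\im(l\omega)|\geq2h$ at $\omega=\omega_0+iR$.

By (\ref{neumann}) and (\ref{count}), Lemma \ref{cartan} applies to $A^0_J$ \emph{in the variable} $\omega$, with $B=1/\eta$, $\Lambda=\{l\in J:\dist(l\omega_0,Z_0)>65h\}$ and $M\leq C\eta^{4\kappa-1}\log(1/\eta)$. We remove the $\omega$ within $RK_*^{-3}$ of the set $Z$ which it provides. For the other ones,
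\[
\log\|(A^0_J)^{-1}\|_J\leq4M\eta^{-\kappa}\leq C\eta^{3\kappa-1}\log(1/\eta),
\]
which implies (\ref{middle}). The total measure removed is at most $4\eta MK_*^{-2}\leq1/K_*$.

(c) For $K\in\{K_*,2K_*,4K_*,\ldots\}$, let $L=L(K)=\lceil\exp((\log K)^{1/3})\rceil\geq L_*$. Let $j(K)$ be the least $j$ with $\lambda_j\geq L$, so that $\lambda_{j(K)}\leq2L$. Consider $\det\cP_{[-L,L]}(\theta)$, built on $V_{j(K)}$. After clearing denominators it is a polynomial $\Phi_K(e^{i\theta},w)$. By (\ref{degree}), its degree is at most
\[
\exp(C(\log K)^{2/3})\leq K^{1/20}.
\]
If $\Phi_K\neq0$, we remove the set of Lemma \ref{elim}, of measure at most $CK^{-2/5}$. For the remaining $\omega$ we then have
\begin{equation}
\dist(k\omega,Z_{[-L,L]})\geq K^{-2}\qquad\mbox{for }K/2\leq|k|\leq2K.
\label{far}
\end{equation}

The three sets have total measure at most $\exp(-\eta^{-\kappa/5})$. From now on $\omega$ is fixed outside them.

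\medskip
\noindent\emph{Step 4. Convergence.} We prove by induction on $j$ that
\begin{equation}
\|F(\z_j)\|_{r_j}\leq e^{-\lambda_j},\qquad\|\z_{s+1}-\z_s\|_{r_s}\leq e^{-0.9\lambda_s}\quad(s<j).
\label{induct}
\end{equation}
The case $j=0$ is Step 1. Assume (\ref{induct}). Then $\|V_{s+1}-V_s\|_{r_s}\leq e^{-0.8\lambda_s}$ for $s<j$. The inequality $|k|^{1-\kappa}\leq\delta_s|k|+\lambda_s^{1-\kappa}$ gives $\|V_{s+1}-V_s\|^*_{r_{s+1}}\leq e^{-0.7\lambda_s}$. We now take $r=r_j$ in Section 3. The loops $V_0,\ldots,V_j$ are admissible, and
\begin{equation}
\|A^j-A^s\|^*_{r_j}\leq e^{-\lambda_s/2}\qquad(s\leq j).
\label{stable}
\end{equation}

Consider the following intervals $J$, each with an index $s\leq j$:
\begin{itemize}
\item the interval $I_c$ and the intervals of (b), with $s=0$;
\item for $K\leq\lambda_j^2$ as in (c), the intervals of radius $L(K)$ whose center $k$ satisfies $K/2\leq|k|\leq2K$, with $s=j(K)$. Here $s\leq j$ because $L(K)\leq K^{1/2}$.
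\end{itemize}
Each of them satisfies $|J|\leq C\lambda_s$ and $\|(A^s_J)^{-1}\|_J\leq\frac12\exp(|J|^{1-2\kappa})$. For the first family, this follows from (\ref{center}) and (\ref{middle}). For the second one, the admissibility of $V_s$ shows that $\Phi_K\neq0$, so (\ref{far}) holds. Proposition \ref{green} then gives the bound $(2+K^2)^{\sqrt{2L+1}}$, which suffices since $\log K\leq(\log L)^3$. By (\ref{stable}) and a Neumann series, all these intervals are good for $A^j$.

To $l\in I_j$ we attach $J_l=I_c$ if $|l|\leq Q/2$. Otherwise we take the interval centered at $l$, of radius $\lfloor Q/8\rfloor$ if $|l|\leq K_*$ and of radius $L(K)$ if $K<|l|\leq2K$. If it sticks out of $I_j$, we translate it towards $0$ just enough to fit, and it still belongs to the same family. Lemma \ref{paving} yields
\begin{equation}
\|(A^j_{I_j})^{-1}\|_{r_j}\leq2\exp(C\lambda_j^{1-2\kappa})\leq e^{\lambda_j/20}.
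\label{inverse}
\end{equation}
Thus $\bu=\z_{j+1}-\z_j$ satisfies $\|\bu\|_{r_j}\leq e^{-0.9\lambda_j}$. The loop $F_j(\z_j)+A^j\bu$ has no mode in $I_j$, and its norm $\|\cdot\|_{r_j}$ is at most $1$. Taylor's formula gives
\[
\|F(\z_{j+1})\|_{r_{j+1}}\leq Ce^{-3\lambda_j}+e^{-\delta_j\lambda_j^2}+Ce^{-1.8\lambda_j}\leq e^{-\lambda_{j+1}}.
\]
This completes the induction. The sequence $\z_j$ converges in $\|\cdot\|_{r_0/2}$ to a solution $\z$ to (\ref{mod}), and (\ref{err}) follows from (\ref{galerkin}).

\medskip
\noindent\emph{Step 5. Uniqueness.} Let $A=F'(\z)$. By (\ref{center}), (\ref{stable}) and (\ref{inverse}), the matrices $A_{I_c}^{-1}$ and $A_{I_j}^{-1}$ have norms $\|\cdot\|_{r_0/2}$ at most $C/\eta$ and $2e^{\lambda_j/20}$ respectively. If $\z+\bu$ is another solution in the ball, then $\|A\bu\|_r\leq C\eta\|\bu\|_r^2$ for all $r\leq r_0/2$. The off-diagonal part of $A$ has norm $O(\eta)$. For $I=[-K,K]$ and $0\leq\delta\leq r\leq r_0/2$, separating the modes of $\bu$ inside and outside $I$ therefore gives
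\[
\|\bu\|_{r-\delta}\leq C\big(1+\eta\|A_I^{-1}\|_{r_0/2}\big)\big(\|\bu\|_{r-\delta}^2+e^{-\delta K}\|\bu\|_r\big).
\]
We first take $I=I_c$, $r=r_0/2$ and $\delta=r_0/4$. If $c_0$ is small, the quadratic term is absorbed and $\|\bu\|_{r_0/4}\leq e^{-\lambda_0}$. Next, with $I=I_j$ and $\delta=\delta_j$, the bound $\|\bu\|_r\leq e^{-\lambda_j}$ implies $\|\bu\|_{r-\delta_j}\leq e^{-\lambda_{j+1}}$. Since $\sum\delta_j<r_0/4$, we conclude that $\bu=0$.
\end{proof}

\section{Periodic solutions and choreographies}

Let $S$ be an orthogonal matrix such that $S^q=I_m$ and such that $(\x,\bv)\mapsto(S\x,S\bv)$ preserves $\cL$. A $T$-periodic function is \emph{symmetric} if $\x(t+T/q)=S\x(t)$. For $q=1$ this is no restriction. When $q=n$ and $S$ permutes the $n$ particles cyclically, the symmetric solutions are the choreographies of \cite{RS3}.

An \emph{infinitesimal symmetry} is an affine vector field $X(\x)=\Gamma\x+X(0)$ such that $\cL_{\x}\cdot X(\x)+\cL_{\bv}\cdot\Gamma\bv=0$. If $\x_*$ is a periodic solution to C.E.L., the functions
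\begin{equation}
\tau\dot\x_*+X(\x_*),\qquad\tau\in\mathbb{R},
\label{trivial}
\end{equation}
are periodic solutions to the equation linearized at $\x_*$. A symmetric solution $\x_*$ is \emph{nondegenerate} if every symmetric $T$-periodic solution to this linearized equation is of the shape (\ref{trivial}).

\begin{theorem}\label{main}
Let $\x_*$ be a nondegenerate symmetric $T$-periodic solution to C.E.L., and consider any scheme which is consistent of order $p\geq1$. There are $a,c,r,C>0$, with $a$ depending only on the scheme, such that the following holds for every sufficiently small $\eps>0$.
\begin{enumerate}
\item For all $\tilde T\in[T-c,T+c]$ outside a set of measure at most $\exp(-\eps^{-a})$, the scheme with delay $\eps$ has an analytic symmetric $\tilde T$-periodic solution $\tilde\x$ such that
\[
\sup_{|\im t|\leq r}\big|\tilde\x(t\tilde T/T)-\x_*(t)\big|\leq C\big(\eps^p+|\tilde T-T|\big).
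\]
\item For all delays in $]0,\eps]$ outside a set of measure at most $\exp(-\eps^{-a})$, such a solution exists with $\tilde T=T$.
\end{enumerate}
These solutions are real if the coefficients of the scheme are real.
\end{theorem}

\begin{proof}
Rescaling time, we assume that $T=2\pi$. Let $\z_*$ be the image of $(\x_*,\dot\x_*)$ under the Legendre map. The operator $\mathcal{H}=\JJ^{-1}\frac d{dt}-\nabla^2H(\z_*)$ is self-adjoint with compact resolvent in the $L^2$ space of loops, whose norm we denote by $\|\cdot\|$. Let $\Pi_0$ be the orthogonal projector onto its whole kernel. Then $\mathcal{H}-\Pi_0$ is invertible. Since $\Pi_0$ has finite rank, we can fix a Fourier projector $P$ onto a large symmetric interval of modes such that $\mathcal{H}-P\Pi_0P$ is invertible and $\|P\be\|\geq\frac12\|\be\|$ on $\ker\mathcal{H}$. The matrix $\Pi=\JJ P\Pi_0P$ satisfies (\ref{inj}).

Let $\z=(\x,\y)$ be given by Theorem \ref{newton}, where we also exclude the countably many $\omega$ for which some $\sigma(k\omega)$ is singular. The unitary map $\z(t)\mapsto\diag(S,S)^{-1}\z(t+2\pi/q)$ fixes $\z_*$ and commutes with $f$, $\Pi$, $\rho_\omega$ and $\sigma_\omega$. By (\ref{err}) and uniqueness, $\z$ is symmetric when $c_1$ is small. The same argument with complex conjugation shows that $\z$ is real if the scheme is real. It remains to prove that
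\[
\be:=\Pi_0P(\z-\z_*)=0.
\]

The loop $\be$ is a symmetric element of $\ker\mathcal{H}$, and so is its complex conjugate. By nondegeneracy, $\bar\be=Y(\z_*)$, where
\[
Y(\z)=\tau\dot\z+\big(X(\x),-\Gamma^{\mathsf T}\y\big),
\]
$\tau\in\mathbb{C}$, and $X$ is a complex combination of infinitesimal symmetries. We may choose $\tau$ and $X$ of size $O(\|\be\|)$. Let $\bb=(\bb',\bb'')=P\be$, and let $\langle\cdot,\cdot\rangle$ be the bilinear $L^2$ pairing. We claim that
\begin{equation}
|\langle\bb,Y(\z_*)\rangle|\leq Cc_1\|\be\|^2.
\label{noether}
\end{equation}

For D.E.L., equation (\ref{mod}) reads $\eps^{-1}\JJ^{-1}\rho_\omega\z-\nabla H(\z)=\bb$. We have $\langle\nabla H(\z),Y(\z)\rangle=0$, by periodicity and by the invariance of $H$. Since $\gamma(0)=0$, we also have
\[
\langle\JJ^{-1}\rho_\omega\z,Y(\z)\rangle=\langle\y,\tau\gamma_\omega\dot\x+\Gamma\gamma_\omega\x\rangle+\langle\gamma_\omega\x,\tau\dot\y-\Gamma^{\mathsf T}\y\rangle=0.
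\]
So $\langle\bb,Y(\z)\rangle=0$, and (\ref{noether}) follows from (\ref{err}).

For the scheme (\ref{multi}), the matrix $\Gamma$ is skew-symmetric and $\nabla U\cdot X=0$. Eliminating $\y$ from (\ref{mod}), we get, mode by mode,
\[
\eps^{-2}(\alpha/\beta)_\omega\x-\nabla U(\x)=\eps^{-1}\big(\alpha/(\beta\gamma)\big)_\omega\bb''-\bb'.
\]
The function $\alpha/\beta$ is even and vanishes at $0$. When the left-hand side is paired with $\tau\dot\x+X(\x)$, the modes $k$ and $-k$ of its first term cancel, and its second term gives $0$. The loop $\bb''$ has a fixed finite set of modes, so (\ref{rs}) shows that the right-hand side is $\dot\bb''-\bb'+O(c_1\|\be\|)$. Here $Y(\z_*)=(\xi,\dot\xi)$ with $\xi=\tau\dot\x_*+X(\x_*)$, so that $\langle\dot\bb''-\bb',\xi\rangle=-\langle\bb,Y(\z_*)\rangle$. Together with (\ref{err}), this proves (\ref{noether}) again.

Now $\langle\bb,Y(\z_*)\rangle=\|P\be\|^2\geq\frac14\|\be\|^2$. If $c_1$ is small, then $\be=0$ and $\z$ solves (\ref{first}). Proposition \ref{form} provides the solution $\tilde\x$.

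For the first assertion we take $\eps=\eta$. The map $\omega\mapsto\tilde T=2\pi\eps/\omega$ sends $\Omega$ onto a fixed neighbourhood of $2\pi$, and its derivative is $O(1/\eps)$. For the second one we take the delay equal to $\omega$, and we cover $]0,\eps]$ by the intervals $\Omega$ attached to $\eta=(1-c_1)^j\eps$, $j\geq0$. In both cases $a=\kappa/6$ is suitable.
\end{proof}

The first assertion has no exceptional delay. Choosing $|\tilde T-T|\leq\exp(-\eps^{-a})$, we obtain exact discrete choreographies which converge to $\x_*$ with order $p$ as $\eps$ tends to $0$ through all values. The exceptional periods, on the contrary, are really present.

\begin{theorem}\label{gaps}
Let $\cL=\frac12|\bv|^2+U(\x)$, where $U$ is a polynomial of degree at least $3$ whose leading homogeneous part has no critical point in $\mathbb{C}^m\setminus\{0\}$. Let $\Box_\eps$ be any operator (\ref{box}).
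\begin{enumerate}
\item If $\eps/\tilde T$ is rational, every continuous $\tilde T$-periodic solution to D.E.L. is constant.
\item For each $\eps$, the periods $\tilde T$ of the nonconstant H\"older continuous solutions to D.E.L. form a meagre set. For each $\tilde T$, the same is true of the delays $\eps$ for which such a solution exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\eps$ is an integer multiple of $\tilde T/\nu$. For each $t$, the vector with components $\x_l=\x(t+l\tilde T/\nu)$, $l\in\mathbb{Z}/\nu\mathbb{Z}$, solves one and the same polynomial system. This system equates each $\nabla U(\x_l)$ to a linear function of the vector. Our assumption gives $|\nabla U(\x)|\geq c|\x|^2$ for large $\x\in\mathbb{C}^m$. So the solutions form a bounded complex affine algebraic set, which is necessarily finite. By continuity, the vector does not depend on $t$.

For an integer $\nu\geq1$, consider the pairs $(\eps,\tilde T)\in[1/\nu,\nu]^2$ for which there is a $\tilde T$-periodic solution whose $\mathcal{C}^{0,1/\nu}$ norm is at most $\nu$ and whose oscillation is at least $1/\nu$. By Ascoli's theorem they form a closed set, which contains no pair of rational ratio. Its horizontal and vertical sections are thus nowhere dense. We conclude by taking the union over $\nu$.
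\end{proof}

\begin{remark}\rm
Sampling $\tilde\x$ on a grid of step $\eps$ gives a numerical orbit which stays on a closed analytic curve for all time, even if the method is not zero-stable. We do not claim that this curve is stable.
\end{remark}

\section{Examples of nonlinear periodic motions}

Let us begin with the oscillator $\ddot x=-x^3$. Along a nonzero solution $x_*$, the linearized equation has the basis $\dot x_*$, $x_*+t\dot x_*$. The second function is unbounded, so $x_*$ is nondegenerate. Theorems \ref{main} and \ref{gaps} both apply. For every consistent operator and every small $\eps$, the periods near $T$ of the nonconstant analytic solutions to D.E.L. form a set which is meagre, although its complement has exponentially small measure.

We turn to three unit masses in the plane, with
\[
\cL=\frac12\sum_j|\bv_j|^2+\sum_{j<k}\frac1{|\x_j-\x_k|},\qquad\x_1+\x_2+\x_3=0,
\]
so that $m=4$. By the Eight we mean the figure eight choreography of Chenciner and Montgomery \cite{CM}, as validated in \cite{KZ,KS1}. We use two published properties of this orbit.
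\begin{itemize}
\item It satisfies $\x_*(t+T/2)=\mathcal{R}\x_*(t)$, where $\mathcal{R}$ applies one and the same reflection of the plane to the three bodies \cite{CM,KZ}.
\item After reduction by the rotations, at fixed energy and zero angular momentum, the four eigenvalues of the linearized Poincar\'e map have modulus $1$ and are different from $1$. This was proved by Kapela and Sim\'o with interval arithmetic \cite{KS1}, see also \cite{KS2}.
\end{itemize}

\begin{corollary}
For every scheme which is consistent of order $p$, and every sufficiently small $\eps$, the discrete three-body problem has an analytic collisionless choreography of period $T+O(\exp(-\eps^{-a}))$. After rescaling time to the period $T$, it lies at distance $O(\eps^p)$ from the Eight.

For D.E.L., it can be taken real and at distance $O(\eps^2)$ if the $\gamma_j$ are real. The same holds for the operators $(\gamma_{-1},\gamma_0,\gamma_1)=(-\frac12+ik,-2ik,\frac12+ik)$, $k\in\mathbb{R}$, of \cite{RS3}.
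\end{corollary}

\begin{proof}
The Eight is symmetric with $q=6$, where $S$ is the product of $\mathcal{R}$ and a cyclic permutation, so that $S^3=\mathcal{R}$. Let us check that it is nondegenerate.

Let $\mathcal{M}$ be the linearized flow from $0$ to $T/2$, followed by $\mathcal{R}$. This is a symplectic $8\times8$ matrix whose square is the monodromy. By the second property, the eigenvalue $1$ of the monodromy has algebraic multiplicity exactly $4$. Hence the generalized eigenspaces $E_\pm$ of $\mathcal{M}$ for $\pm1$ satisfy $\dim E_++\dim E_-=4$, and both dimensions are even. The infinitesimal rotation anticommutes with $\mathcal{R}$, so it provides a nonzero vector of $E_-$. Therefore $\dim E_+\leq2$.

By homogeneity of the potential, $\xi=2\x_*-3t\dot\x_*$ solves the linearized equation. Identifying solutions with their initial data, we have $\mathcal{M}\dot\x_*=\dot\x_*$ and $\mathcal{M}\xi=\xi-\frac32T\dot\x_*$. So $E_+$ is a single Jordan block, and $\ker(\mathcal{M}-1)$ is spanned by $\dot\x_*$. Every symmetric solution to the linearized equation lies in this kernel, and Theorem \ref{main} applies.

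For this lagrangian, D.E.L. is also the scheme (\ref{multi}) with $\beta=1$ and $\alpha(\theta)=-\gamma(\theta)\gamma(-\theta)$. Its order is at least $2$ because $\alpha$ is even. Its coefficients are real when the $\gamma_j$ are real, and also when $\gamma(\theta)=i\sin\theta+2ik(\cos\theta-1)$. This proves the last statements.
\end{proof}

Let us end with the limits of these results. Theorem \ref{newton} applies to every periodic orbit, and nondegeneracy serves only to cancel the counterterm. We do not know whether this assumption can be dropped for all collisionless action-minimizing choreographies. The choreographies of a quadratic lagrangian come in families of constant period and are in general degenerate, so Theorem \ref{main} does not apply to them. Nor does it address the Dirichlet problem, which is the subject of the closing conjecture of \cite{RS3}.

\end{document}
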